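# A NEWTON METHOD WITH UNIFORM QUADRATIC CONVERGENCE FOR SHAPE-PRESERVING SPLINE INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev, Qi, Qi, and Yin proved that the Newton method of Irvine, Marin, and Smith converges quadratically near the solution when no second divided difference vanishes. Both the neighborhood and the rate constant depend on the data. We give a variant, which updates the Newton matrix one interval at a time, whose quadratic convergence is global and has absolute constants. It applies to every feasible problem in which no convex interval adjoins a concave one, and zero divided differences are allowed. For $n$ intervals, the second derivative of the optimal interpolant is obtained with relative $L^2$ error $\varepsilon$ in $O(n(\log\log(1/\varepsilon))^2)$ exact real operations, including roots of bounded order, uniformly in the mesh and the data.

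**Key words.** shape-preserving interpolation, splines, Newton's method, quadratic convergence, arithmetic complexity

**AMS subject classifications.** 41A29, 65D15, 65Y20, 90C25

## 1. Introduction

Let $t_0<\dots<t_n$ be nodes with values $y_0,\dots,y_n$, and give each interval $I_j=[t_{j-1},t_j]$ a *type* $\sigma_j\in\{1,-1,0\}$. We call $I_j$ *constrained* if $\sigma_j\ne0$. With $\|\cdot\|$ the $L^2$ norm, we consider the following problem in $W^{2,2}[t_0,t_n]$:

$$\text{minimize }\|f''\|\quad\text{subject to}\quad f(t_i)=y_i\ \text{ for all } i,\qquad \sigma_jf''\ge0\ \text{ on each } I_j. \tag{1}$$

Our only assumption is

**(H)** Problem (1) is feasible, and $\sigma_j\sigma_{j+1}\neq-1$ for all $j$.

Let $B_i$ be the piecewise linear hat function with $B_i(t_i)=1$, and let $d_i$ be the slope of the data on $I_{i+1}$ minus their slope on $I_i$. Thus $d_i$ is a positive multiple of a second divided difference. For $g=f''$, the interpolation conditions become

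$$\int gB_i=d_i,\qquad 0<i<n. \tag{2}$$

The shape-preserving problem of [7, 8, 11] is the case in which all $d_i$ are nonzero and $\sigma_j$ is the common sign of the $d_i$ at the ends of $I_j$, or $0$ if these signs differ. It satisfies (H); see Lemma 2.1. So does every feasible convex interpolation problem.

For an affine function $v$, put $A_j(v)=\{t\in I_j:\sigma_jv(t)>0\}$ if $I_j$ is constrained, and $A_j(v)=I_j$ otherwise. Let $\pi_j(v)=v\chi_{A_j(v)}$, where $\chi$ denotes an indicator function, and let $\pi$ act as $\pi_j$ on $I_j$. For the shape-preserving problem, Micchelli et al. [11] showed that $f''=\pi(u_\lambda)$ for some $u_\lambda=\sum_{0<i<n}\lambda_iB_i$. Irvine, Marin, and Smith [8] proposed to find $\lambda$ by the iteration

$$M(\lambda^k)\lambda^{k+1}=d,\qquad M(\lambda)_{il}=\sum_j\int_{A_j(u_\lambda)}B_iB_l . \tag{3}$$

Andersson and Elfving [2] proved its fast local convergence under a smoothness condition. For convex data, Dontchev, Qi, and Qi removed that condition and obtained superlinear [5] and then quadratic [6] convergence. The work closest to the present one is that of Dontchev, Qi, Qi, and Yin [7]. Their Theorem 2.4 gives local quadratic convergence of (3) for the shape-preserving problem, and their Theorem 3.3 gives a globally convergent damped version.

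These rates are asymptotic and do not bound the work done before the quadratic phase begins. The experiments in [7] slow down as a divided difference approaches zero, and the authors raise the question of conditioning. The general method of Dong, Lee, and Ye [4] solves convex programs of bounded treewidth in nearly linear time. Its bound, however, grows like $\log(1/\varepsilon)$ and involves the ratio of an outer to an inner radius of the constraint set.

Here we remove the dependence on the data while keeping the quadratic rate. The matrix in (3) is a sum of $2\times2$ blocks, one for each interval, and our method recomputes one block at a time. Under (H) we prove the following.

- No starting point is needed. Update number $k=0,1,\dots$ on an interval approximates $f''$ there with relative $L^2$ error at most $2^{-2^k}$ (Theorem 3.3).
- Relative $L^2$ error $\varepsilon$ on $[t_0,t_n]$ is reached in at most $Cn(\log\log(1/\varepsilon))^2$ operations, where $C$ is an absolute constant (Theorem 4.4).

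Logarithms are to base 2. An *operation* is an exact real arithmetic operation, a comparison, or a $k$th root with $k$ bounded by an absolute constant. Like the functions $\pi(u_{\lambda^k})$ given by (3), our output has the required signs and satisfies (2) approximately. The constant $C$ is large, and we make no claim about practical speed. Section 5 shows that (3) itself admits no uniform superlinear bound, so some modification is necessary.

Several ingredients have known origins. Solving small nonlinear subproblems inside a Newton method is nonlinear elimination [10]. Partial updating of the matrix goes back to Karmarkar [9] and is combined with elimination trees in [4]; see [1] for lazy Hessian updates in semismooth Newton methods. Treating the scales of a solution in decreasing order is in the spirit of Vavasis and Ye [14]. Lemma 2.4 is a nonlinear form of the exponential decay of splines [3], proved by the energy argument used for Saint-Venant's principle [13]. The doubly logarithmic cost of approximating a polynomial root is due to Renegar [12].

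Section 2 contains the local estimates, section 3 the method and its convergence, and section 4 the operation count.

## 2. Local estimates

We first dispose of zero divided differences. If $d_i=0$ and both $I_i$ and $I_{i+1}$ are constrained, then every feasible $g$ vanishes on these two intervals. After all such intervals are deleted, the problem splits into independent problems of the following kind.

A *chain* is a sequence of consecutive intervals with $\sigma_j\sigma_{j+1}\ne-1$ and with equation (2) at every interior node. Each end node is either *clamped*, meaning that (2) is imposed there too, or *free*, meaning that it is not. Integrals are taken over the chain. We also require

**(A)** If $t_i$ carries an equation and all intervals of the chain adjacent to $t_i$ are constrained, of type $\sigma$, then $\sigma d_i>0$.

The pieces left by the deletion satisfy (A), because feasibility gives $\sigma d_i\ge0$ and the case $d_i=0$ has been deleted. The shape-preserving problem is itself a chain with free ends.

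In a *mixed chain*, some of the maps $\pi_j$ are replaced by linear maps $v\mapsto v\chi_{A_j}$, where $A_j\subset I_j$ has positive length. These intervals count as unconstrained in (A).

**Lemma 2.1.** *For every chain or mixed chain there is a function $u=\sum\lambda_iB_i$, vanishing at the free ends, such that $g=\pi(u)$ satisfies all the equations. The function $g$ is unique. For a chain, it is the solution of least norm subject to the sign constraints.*

*Proof.* The function $L(\lambda)=\frac12\|\pi(u)\|^2-\sum d_i\lambda_i$ is convex and differentiable, and the equations say that $\nabla L=0$. Suppose that $\lambda\neq0$ and $\pi(u)=0$. Then $\lambda_i=0$ at the ends of unconstrained intervals, and $\sigma\lambda_i\le0$ at the nodes described in (A). Hence $-\sum d_i\lambda_i>0$. It follows that $L$ tends to infinity along every ray from the origin. Being convex, it has a minimizer.

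If $u,u'$ both have the stated properties, then $0=\int(u-u')(g-g')\ge\|g-g'\|^2$. Finally, for a chain and any feasible $\tilde g$, the projection inequality gives $\int g(\tilde g-g)\ge\int u(\tilde g-g)=0$. $\square$

We now fix a chain $I_1,\dots,I_n$ with solution $g^*=\pi(u^*)$. We write $\|\cdot\|_A$ for the norm of $L^2(A)$, abbreviate $\|\cdot\|_{I_j}$ to $\|\cdot\|_j$, and put

$$\eta_j=\|g^*\|_j,\qquad A_j^*=A_j(u^*).$$

**Lemma 2.2.** *Let $t_k$ be an endpoint of $I_j$, and let $u,v,\phi$ be affine. With $A=A_j(v)$,*

$$|\phi(t_k)|\,\|B_k\|_A\le2\|\phi\|_A. \tag{4}$$

*With $Q=\int_{I_j}(v-u)(\pi_jv-\pi_ju)$,*

$$\|\pi_jv-\pi_ju\|_j^2\le Q,\qquad \Big|(v-u)(t_k)\int_{I_j}(\pi_jv-\pi_ju)B_k\Big|\le2Q. \tag{5}$$

*Proof.* We may take $I_j=[0,1]$ and $A=[0,w]$ with $0<w\le1$. The Gram matrix of $1-t$ and $t$ on $A$ has entries

$$H_{11}=w-w^2+w^3/3,\qquad H_{12}=w^2/2-w^3/3,\qquad H_{22}=w^3/3. \tag{6}$$

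Thus $\det H=w^4/12\ge H_{11}H_{22}/4$. Minimizing $\|\phi\|_A^2$ over the value of $\phi$ at the other endpoint gives (4).

The first inequality in (5) holds pointwise. For the second, put $e=v-u$ and $A(s)=A_j(u+se)$. Then

$$\pi_jv-\pi_ju=e\int_0^1\chi_{A(s)}\,ds,\qquad Q=\int_0^1\|e\|_{A(s)}^2\,ds. \tag{7}$$

By (4) and the Cauchy–Schwarz inequality, $|e(t_k)\int_{A(s)}eB_k|\le2\|e\|^2_{A(s)}$. Integrate over $s$. $\square$

The next lemma replaces strong semismoothness. The only scale that appears in it is $\eta_j$.

**Lemma 2.3.** *There is an absolute constant $c\ge1$ with the following property. Let $I_j$ be constrained with $\eta_j>0$, let $v$ be affine, and suppose that $\xi:=\|\pi_jv-g^*\|_j\le\eta_j/c$. Then, for $A=A_j(v)$ and all affine $\phi$,*

$$\|\phi\|_{A\cup A_j^*}\le c\|\phi\|_{A\cap A_j^*},\qquad \Big|\int_{I_j}(g^*-u^*\chi_A)\phi\Big|\le\frac{c\,\xi^2}{\eta_j}\|\phi\|_A .$$

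*Proof.* Extend $u^*|_{I_j}$ affinely to $\mathbf R$. By scaling, assume that $\sigma_j=1$, $|A_j^*|=1$, and $\sup_{A_j^*}u^*=1$. Then $\eta_j\le1$.

The part of $A_j^*$ where $u^*\ge1/2$ has length at least $1/2$, and at most $4\xi^2$ of this length lies outside $A$. So for $\xi\le1/4$ the interval $A\cap A_j^*$ has length at least $1/4$. Let $E$ be the interval of length 3 concentric with $A_j^*$. For an absolute constant $C$,

$$\sup_E|\phi|\le C\|\phi\|_{A\cap A_j^*}\quad\text{for all affine }\phi. \tag{8}$$

In particular, $|v-u^*|\le C\xi$ on $E$.

Let $S$ be the symmetric difference of $A$ and $A_j^*$. On $S\cap E$ we have $|u^*|\le|v-u^*|\le C\xi$. Assume that $12C\xi<1$. If $S\cap E$ is nonempty, then $u^*$ varies by at least $1/2$ on $E$, so its slope has modulus at least $1/6$. Hence $|S\cap E|\le12C\xi<1$. Since $A$ is an interval meeting $A_j^*$, this forces $A\subset E$.

The first assertion now follows from (8). The integral in the second is at most $\int_S|u^*||\phi|\le12C^3\xi^2\|\phi\|_A$. $\square$

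Next let $W=[t_\ell,t_r]$, and let $u$ be continuous and piecewise linear on $W$. Suppose that $g=\pi(u)$ satisfies the equations at the interior nodes of $W$. Put $e=u-u^*$ and

$$Q_j=\int_{I_j}e\,(g-g^*),\qquad P_i=e(t_i)\int_W(g-g^*)B_i\quad(i=\ell,r).$$

Expanding $e$ in hat functions gives

$$\sum_{I_j\subset W}Q_j=P_\ell+P_r. \tag{9}$$

**Lemma 2.4.** *Let $J\subset W$ be a union of consecutive intervals. Suppose that, on each side, either $W$ extends at least $q$ intervals beyond $J$ or the boundary term $P_i$ is zero. Then*

$$\|g-g^*\|_J^2\le(2/3)^q(P_\ell+P_r).$$

*Proof.* Let $W_k$ be the part of $W$ within $k$ intervals of $J$, and let $S_k$ be the sum of the $Q_j$ over $W_k$. By (9), $S_k$ is the sum of the two boundary terms of $W_k$. Let $k<q$. A term at an endpoint of $W$ is then zero. At any other endpoint, the equation lets us evaluate the term, up to sign, on the next interval outward. By (5), $S_k\le2(S_{k+1}-S_k)$. Hence $S_0\le(2/3)^qS_q$, and (5) and (9) finish the proof. $\square$

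We need two ways of making the boundary terms small. For the first, let $I_i$ and $I_{i+1}$ be constrained. To *cut* the chain at $t_i$ means to replace everything on one side of $t_i$ by a single interval of the same type, with length $h=t_{i+1}-t_{i-1}$ and a free outer end. The number $d_i$ is kept, so (A) is preserved.

**Lemma 2.5.** *Let the chain be cut at an endpoint $t_i$ of $W$. Suppose that $u$, extended to the new interval with value $0$ at its outer end, satisfies the equation at $t_i$. Put $E=\eta_i^2+\eta_{i+1}^2$. Then $P_i\le3E$, and the squared norm of $g$ on the new interval is at most $E$.*

*Proof.* Assume that the type is $1$. Put $\lambda=u(t_i)$, $a=\int_WgB_i$, and $a^*=\int_Wg^*B_i$. The equation reads $a=d_i-h\lambda_+/3$, and both $a$ and $a^*$ lie in $[0,d_i]$. By the Cauchy–Schwarz inequality, $d_i^2\le Eh/3$. Hence

$$h\lambda_+^2/3\le\lambda_+d_i\le3d_i^2/h\le E,$$

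which proves the second assertion. Since $a=d_i$ when $\lambda\le0$, we have $\lambda(a-a^*)\le\lambda_+d_i\le E$. Applying (5) to the pair $u^*,0$ on $I_i$ and on $I_{i+1}$ gives $|u^*(t_i)|d_i\le2E$. Therefore $P_i=(\lambda-u^*(t_i))(a-a^*)\le3E$. $\square$

The second way is to continue beyond $W$ with the linear equations of Newton's method. The resulting bound does not depend on the number of linear intervals.

**Lemma 2.6.** *Let $u$ extend to $[t_p,t_\ell]$, where $p<\ell$. On each interval $I_j$ there, put $g=u\chi_{A_j}$, where $A_j$ has positive length and is of the form $A_j(v_j)$. Suppose that $g$ satisfies the equations at $t_{p+1},\dots,t_\ell$ and that, for some $R\ge0$,*

$$\Big|\int_{I_j}(g^*-u^*\chi_{A_j})\phi\Big|\le R\|\phi\|_{A_j}\qquad(p<j\le\ell,\ \phi\text{ affine}). \tag{10}$$

*Suppose also that*

$$\Big|\int_{I_{p+1}}(g-g^*)B_p\Big|\le R\|B_p\|_{A_{p+1}}\quad\text{or}\quad|e(t_p)|\,\|B_p\|_{A_{p+1}}\le R. \tag{11}$$

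*Then $P_\ell\le5R^2$. The symmetric statement holds at $t_r$.*

*Proof.* For $p<j\le\ell$, put $x_j=\|e\|_{A_j}$ and $T_j=e(t_j)\int_{I_j}(g-g^*)B_j$. Also put $T_p=-e(t_p)\int_{I_{p+1}}(g-g^*)B_p$. On $I_j$ we have $g-g^*=e\chi_{A_j}-(g^*-u^*\chi_{A_j})$. The equations, (4), and (10) therefore give

$$T_j-T_{j-1}=\int_{I_j}e\,(g-g^*)\ge x_j^2-Rx_j,\qquad|T_j|\le2x_j(x_j+R).$$

With $x=x_{p+1}$, either case of (11) gives $|T_p|\le2R(x+R)$. Thus $T_{p+1}\ge x^2-3Rx-2R^2\ge-5R^2$.

For each later $j$, either $x_j\ge R$ and $T_j\ge T_{j-1}$, or $x_j<R$ and $T_j\ge-4R^2$. By induction, $P_\ell=-T_\ell\le5R^2$. $\square$

## 3. Global quadratic convergence

With $c$ from Lemma 2.3, fix absolute constants $K$, $\theta$, and an integer $m$ such that

$$K=2c,\qquad\theta=K^{-2},\qquad160K^{12}(2/3)^m\le1.$$

The method takes a bound $G\ge\max_j\eta_j$ and a tolerance $0<\tau\le G$. The bound is used only to set the accuracy $\omega=\theta\tau/(2KG)$ of the subproblems. Section 4 shows how to compute it.

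At each stage, every interval is either *dormant* or *linearized*. Unconstrained intervals are always linearized, with $A_j=I_j$. A linearized constrained interval stores a function $\bar g_j=\pi_j(v_j)$, the set $A_j=A_j(v_j)$, and two positive numbers $\nu_j,\delta_j$. The set $A_j$ determines its block of the matrix in (3).

A *run* is a maximal sequence of consecutive linearized intervals. A *junction* is a node between a linearized and a dormant interval. Each junction is labeled clamped or free, and this label serves as the end condition of the adjacent run. A run that reaches an end of the chain uses the chain's condition there.

The *local model* of $I_j$ is a mixed chain that uses the exact maps $\pi$ on a window $W=[t_\ell,t_r]$. Its left side is defined as follows, and its right side symmetrically.

- If $j\le m+2$, take $\ell=0$ with the chain's end condition.
- Otherwise, if $I_{j-m-1}$ or $I_{j-m-2}$ is linearized, let $I_\ell$ be the nearer such interval. Attach the part of its run to the left of $t_\ell$, with the maps $v\mapsto v\chi_{A_k}$ and the left end condition of that run.
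- Otherwise, cut the chain at $t_\ell=t_{j-m-2}$.

The window has at most $2m+5$ intervals. By Lemma 2.1, the local model has a unique solution $g$. The current *estimate* on $I_j$ is a function $\hat g_j=\pi_j(v)$, with $v$ affine, such that

$$\|\hat g_j-g\|_j\le\omega\|g\|_j. \tag{12}$$

The order of the work is determined by *keys*:

- A dormant interval $I_j$ has key $\|\hat g_j\|_j$.
- A linearized constrained interval $I_j$ has key $s_j=\delta_j^2/(2\nu_j)$.
- A clamped junction $t_i$ with linearized neighbor $I_j$ has key $\kappa_i=\big|d_i-\int_{I_j}\hat g_jB_i\big|\big/\|B_i\|_{A_j}$.

**Algorithm 3.1.**

(S.0) Make all constrained intervals dormant and all junctions clamped. Set $\delta=\infty$.

(S.1) Let $\bar\kappa$ be the largest key, or $0$ if there is none. If $\bar\kappa\le\tau$, return the estimates on all intervals and stop. Otherwise set $\delta:=\min\{\delta,\bar\kappa\}$ and select an object with key $\bar\kappa$. Apply to it the appropriate one of (S.2)–(S.4), and repeat (S.1).

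(S.2) If it is a junction, label it free.

(S.3) If it is a dormant interval $I_j$, linearize it with $\bar g_j=\hat g_j$, $\nu_j=\bar\kappa$, and $\delta_j=\delta$. For each new junction $t_i$, compute $\kappa_i$ with $\bar g_j$ as the estimate. Label $t_i$ free if $\kappa_i\ge\delta$, and clamped otherwise.

(S.4) If it is a linearized interval $I_j$, set $\bar g_j=\hat g_j$ and $\delta_j=\delta$.

For the analysis, let $t_i$ be a junction between a linearized interval $I_j$ and a dormant interval $I_k$, and put

$$\zeta_i=\Big|\int_{I_k}g^*B_i\Big|\Big/\|B_i\|_{A_j^*}.$$

The denominator is positive by (b) below. Let $\Delta$ be the largest of $\tau$, the $\eta_j$ of the dormant intervals, the $\zeta_i$ of the clamped junctions, and the keys $s_j$.

**Proposition 3.2.** *At every entry to* (S.1):

(a) $\Delta\le K\delta$.

(b) *Each linearized constrained interval satisfies $\delta\le\delta_j\le\nu_j\le2\eta_j$ and $\|\bar g_j-g^*\|_j\le\theta\delta_j$.*

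(c) *Each free junction $t_i$, with dormant neighbor $I_k$, satisfies $\zeta_i>0$ and $\eta_k\le K^2\zeta_i$.*

(d) *Every estimate satisfies $\|\hat g_j-g^*\|_j\le\theta\Delta/K$.*

(e) $\Delta\le K\max\{\bar\kappa,\tau\}$.

*Proof.* Statements (a)–(c) are trivial after (S.0). We show that they imply (d) and (e), and then that each pass preserves them.

*Proof of* (d). By (b), Lemma 2.3 applies to every stored $\bar g_j$, since $\theta\delta_j\le2\theta\eta_j\le\eta_j/c$. Moreover,

$$c\theta^2\delta_j^2/\eta_j\le2c\theta^2\delta_j^2/\nu_j\le s_j\le\Delta.$$

So (10) holds with $R=\Delta$ on all linearized intervals; on unconstrained ones its left side is zero. Also, $\|B_i\|_{A_j}$ and $\|B_i\|_{A_j^*}$ differ by a factor of at most $c$.

Consider (11) at the outer end $t_p$ of a run attached in a local model. At an end of the chain, it holds with $R=0$. At a clamped junction, the first integral in (11) has modulus $\zeta_p\|B_p\|_{A^*_{p+1}}$, so $R=c\Delta$ suffices. At a free junction with dormant neighbor $I_k$, we have $e(t_p)=-u^*(t_p)$. Applying (5) to $u^*,0$ on $I_k$ and using (c), we obtain

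$$|u^*(t_p)|\,\|B_p\|_{A_{p+1}}\le2c\,\eta_k^2/\zeta_p\le K^3\Delta.$$

Thus Lemma 2.6 bounds the boundary term of the window by $5K^6\Delta^2$. At a cut, Lemma 2.5 gives the smaller bound $6\Delta^2$. At an end of the chain, the term is zero. By Lemma 2.4, the solution $g$ of the local model of $I_j$ satisfies

$$\|g-g^*\|_j^2\le10K^6(2/3)^m\Delta^2\le\big(\theta\Delta/(4K)\big)^2.$$

With (12), this gives

$$\|\hat g_j-g^*\|_j\le2\|g-g^*\|_j+\omega\eta_j\le\frac{\theta\Delta}{2K}+\frac{\theta\tau}{2K}\le\frac{\theta\Delta}K.$$

*Proof of* (e). Let $t_i$ be a junction with linearized neighbor $I_j$, and suppose that $\|\hat g_j-g^*\|_j\le\xi\le\theta\delta$. Then

$$\Big|\int_{I_j}(\hat g_j-g^*)B_i\Big|\le c\,\xi\,\|B_i\|_{A_j^*}.$$

For an unconstrained interval, this is the Cauchy–Schwarz inequality. For a constrained one, we also use the first assertion of Lemma 2.3, which applies to $\hat g_j$ by (b). Since $g^*$ satisfies the equation at $t_i$, it follows that

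$$\kappa_i/c-c\xi\le\zeta_i\le c(\kappa_i+\xi). \tag{13}$$

By (a) and (d), we may take $\xi=\theta\Delta/K$. Dormant intervals satisfy $\eta_j\le\bar\kappa+\xi$, and all $s_j\le\bar\kappa$. Hence $\Delta\le c\max\{\bar\kappa,\tau\}+\theta\Delta/2$, which implies (e).

*Preservation of* (a)–(c). Suppose that $\bar\kappa>\tau$. By (a) and (e), the inequality $\Delta\le K\delta$ still holds after $\delta$ is reset. By (d), all estimates then have error at most $\theta\delta$. The selected key is at least $\delta$.

Step (S.4) therefore preserves (b). So does (S.3), because there $\nu_j\ge\delta$ and $\eta_j\ge\nu_j-\theta\delta\ge\nu_j/2$. In both cases the new key $s_j$ is at most $\delta/2$.

Now use (13) with $\xi=\theta\delta$. A new clamped junction has $\zeta_i\le c(1+\theta)\delta\le K\delta$, so (a) is preserved. A junction labeled free in (S.2) or (S.3) has $\zeta_i\ge\delta/c-c\theta\delta\ge\delta/K$. Its dormant neighbor has $\eta_k\le K\delta\le K^2\zeta_i$, which is (c). For the older free junctions, the quantities in (c) do not change. $\square$

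We count the linearization of an interval in (S.3) as its update number $0$, and the later applications of (S.4) to it as updates $1,2,\dots$.

**Theorem 3.3.** *Let Algorithm 3.1 be applied to a chain, with $G\ge\max_j\eta_j$ and $0<\tau\le G$. After update number $k$ of a constrained interval $I_j$,*

$$\|\bar g_j-g^*\|_j\le2^{-2^k}\,\|g^*\|_j. \tag{14}$$

*Only updates with $k<\log\log(4G/\tau)$ occur, and the algorithm terminates. At termination, every constrained interval with $\eta_j>K\tau$ has been linearized, and $\|\hat g_j-g^*\|_j\le\tau$ for all $j$.*

*Proof.* Let $x_k$ be the value of $\delta_j/\nu_j$ after update $k$. Then $x_0\le1$. In (S.4) we have $\delta\le\bar\kappa=s_j$, so $x_{k+1}\le x_k^2/2$. Hence $x_k\le2\cdot2^{-2^k}$, and (b) gives

$$\delta_j\le4\eta_j2^{-2^k}.$$

Since $4\theta\le1$, (14) follows from (b). Since $\delta_j>\tau$, the bound on $k$ follows as well. Step (S.2) is applied at most once to each node, so the algorithm terminates. At that point $\Delta\le K\tau$ by (e). The last assertions follow from this and (d). $\square$

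## 4. Operation count

Minimizing the function $L$ of Lemma 2.1 over the variables of an attached run, other than its value at the end of the window, leaves a quadratic polynomial in that value. After this elimination, a local model is described by a bounded number of real parameters.

**Lemma 4.1.** *Consider a local model in this reduced form, or a chain whose number of intervals is bounded by an absolute constant. For $0<\omega\le1/4$, an estimate satisfying* (12) *can be computed in $O(\log\log(1/\omega))$ operations.*

*Proof.* Write $g=\pi_j(v)$ on $I_j$. The affine function $v$ is unique unless $g=0$ there, in which case we take $v=0$.

It suffices to find $\tilde v$ whose two end values approximate those of $v$ with relative error $\omega/16$. Indeed, put $v_s=v+s(\tilde v-v)$ for $0\le s\le1$. At both ends, $|\tilde v-v|\le(\omega/8)|v_s|$. Hence (4) gives $\|\tilde v-v\|_{A_j(v_s)}\le(\omega/2)\|\pi_jv_s\|_j$. By (7), the number $X=\max_s\|\pi_jv_s-g\|_j$ satisfies $X\le(\omega/2)(\|g\|_j+X)$, and (12) follows.

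Let $y$ be one of the end values of $v$. Only finitely many patterns of types and end conditions occur. For each pattern, $L$ is piecewise rational in its variables and parameters. By the Tarski–Seidenberg theorem, the relations $y=x$ and $y<x$ are therefore given by fixed sign conditions on finitely many integer polynomials in $x$ and the parameters. Thus $y$ can be compared with any number in $O(1)$ operations.

Let $\psi(x)$ be the product of those polynomials that do not vanish identically in $x$. Then $\psi(y)=0$, since otherwise the condition for $y=x$ would hold on an interval. The degree of $\psi$ is at most an absolute constant $D$.

Start from $x=0$. While $x\ne y$, expand $\psi(x+z)=\sum a_kz^k$ and replace $x$ by whichever of the following points is nearest to $y$:

$$x+\frac iD\Big|\frac{a_l}{a_k}\Big|^{1/(k-l)}\quad(k>l,\ a_ka_l\ne0,\ i\in\mathbf Z,\ |i|\le D^2),\qquad x-k\frac{\psi(x)}{\psi'(x)}\quad(1\le k\le D).$$

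The latter are Schröder's steps for multiple roots; they are omitted if $\psi'(x)=0$. The nearest point is found by comparing $y$ with midpoints.

Put $e=|x-y|$. In the sum $\sum a_k(y-x)^k=0$, the term of largest modulus is at most $D$ times the next largest. So $e$ is within a factor $D$ of one of the radicals above, and the first family contains a point with error at most $e/2$.

Let $\rho$ be the maximum of $\min\{r/e,e/r\}$ over the nonzero distances $r$ from $y$ to the complex roots of $\psi$, or $0$ if there are none. Suppose that $\rho\le1/(8D)$. Write $(x-y)\psi'(x)/\psi(x)$ as the sum of $(x-y)/(x-z)$ over the roots $z$. Each term is within $2\rho$ of $1$ or of $0$. The sum is thus within $2D\rho$ of an integer $k\in[1,D]$, and the corresponding Schröder step has error at most $4D\rho e$. In all cases, the new error is at most

$$e\,\min\{1/2,\,4D\rho\}.$$

Charge each step to a distance $r$ that attains $\rho$. After the first step charged to $r$, we have $e\le4Dr$. After $O(\log D)$ further steps, $4De/r\le1/2$. Each later step charged to $r$ multiplies $e$ by at most $4De/r$, and so at least squares this factor. Hence $O(\log\log(1/\omega))$ steps charged to a single $r$ give $e\le\omega|y|/16$. There are fewer than $D$ distances, which proves the lemma. $\square$

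**Proposition 4.2.** *With $\Lambda=\log\log(4G/\tau)$, Algorithm 3.1 can be carried out in $O(n\Lambda(\Lambda+\log n))$ operations.*

*Proof.* Keep the keys in a heap and the intervals at the leaves of a balanced binary tree. Each vertex records whether all its intervals are linearized. If they are, it also stores the quadratic polynomial in its two end values obtained by minimizing their part of $L$ over the interior values.

The blocks are positive definite, so each vertex is computed from its children in $O(1)$ operations. Changing a block, locating the ends of a run, and reducing a local model therefore each cost $O(1+\log n)$. By Lemma 4.1, an estimate costs $O(\Lambda+\log n)$.

A pass alters or creates a single run. This affects only the local models of intervals lying in that run or within $m+2$ intervals of it. The interior of a run contains no dormant interval and no junction, so only $O(m)$ keys need recomputing. Step (S.4) needs one further estimate. By Theorem 3.3 there are $O(n\Lambda)$ passes, and the output needs $n$ estimates. $\square$

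It remains to find $G$ and to remove the term $\log n$. Both are done by truncation.

**Lemma 4.3.** *Let $J$ be a union of consecutive intervals of a chain, and let $J^+$ be the part of the chain within $q+2$ intervals of $J$. One can construct a chain that contains $J$, has no more intervals than $J^+$, and has a solution $g^J$ with*

$$\|g^J-g^*\|_J^2\le8(2/3)^q\|g^*\|_{J^+}^2,\qquad\|g^J\|\le5\|g^*\|_{J^+}.$$

*Proof.* Treat the two sides separately. If the chain extends at most $q+1$ intervals beyond $J$, keep its end; the boundary term is zero. Otherwise consider the intervals at distances $q+1$ and $q+2$. If both are constrained, cut at their common node. If one of them, say $I_k$, is unconstrained, end the chain at its outer node and make that node free.

Let $W$ be the union of the original intervals that are kept, and let $S$ be the sum in (9). At the outer node of $I_k$, (4) and (5) bound the boundary term by $2\eta_k\sqrt{Q_k}\le4\eta_k^2+S/4$. Together with Lemma 2.5, this gives $S\le4\|g^*\|^2_{J^+}+S/2$. Thus $S\le8\|g^*\|^2_{J^+}$, and Lemma 2.4 gives the first assertion.

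For the second, $\|g^J\|_W\le\|g^*\|_W+\sqrt S$. By Lemma 2.5, the norm on the new intervals is at most $\|g^*\|_{J^+}$. $\square$

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let problem* (1) *satisfy* (H), *let $f$ be its solution, and let $0<\varepsilon\le1/4$. In at most*

$$Cn\big(\log\log(1/\varepsilon)\big)^2$$

*operations one can compute a function $\hat g$, of the form $\pi_j(v_j)$ with $v_j$ affine on each $I_j$, such that $\|\hat g-f''\|\le\varepsilon\|f''\|$.*

*Proof.* Put $\hat g=0$ on the intervals deleted in section 2. It then suffices to treat a single chain.

We first show that, for any chain, a number $G$ with

$$\bar\eta\le G\le4\bar\eta,\qquad\bar\eta=\max_j\eta_j, \tag{15}$$

can be found in $O(1)$ operations per interval. Apply Lemma 4.3 with $J=I_j$ and $q=25$. Since $8\cdot55\,(2/3)^{25}<1/16$, the truncation error on $I_j$ is at most $\bar\eta/4$. Estimate $g^J$ on $I_j$ by Lemma 4.1 with $\omega=1/4$. The largest norm of these estimates lies between $\frac9{16}\bar\eta$ and $\frac{25}{16}\bar\eta$, so twice this number satisfies (15).

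Now let $q\ge2$ be the least power of 2 with $\sqrt8\,(2/3)^{q/2}\le\varepsilon/5$. It is found by repeated squaring, and $q=O(\log(1/\varepsilon))$. Divide the chain into groups $J$ of $q$ consecutive intervals, the last possibly shorter. For each $J$, form the chain of Lemma 4.3 and compute its bound $G$. If $G=0$, take $\hat g=0$ on $J$. Otherwise run Algorithm 3.1 on that chain with $\tau=\varepsilon G/(100\sqrt q)$, and keep the output on $J$.

We have $G\le4\|g^J\|\le20\|g^*\|_{J^+}$. Theorem 3.3 and Lemma 4.3 therefore give

$$\|\hat g-g^*\|_J\le\sqrt q\,\tau+\frac\varepsilon5\|g^*\|_{J^+}\le\frac{2\varepsilon}5\|g^*\|_{J^+}.$$

Each interval belongs to at most five of the sets $J^+$. Squaring and summing proves the error bound.

The truncated chains have at most $3q+4$ intervals each and at most $5n$ in total. For each of them, both $\Lambda$ and $\log(3q+4)$ are $O(\log\log(1/\varepsilon))$. Proposition 4.2 gives the operation count. $\square$

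## 5. An example

We close by showing that iteration (3) has no superlinear rate that is uniform in the data, even when all $d_i$ are positive and the initial relative $L^2$ error is arbitrarily small.

*Example 5.1.* Take $t_i=i$ for $0\le i\le4$, all types equal to $1$, and $d=(1,\beta,1)$. Consider iterates with $\lambda_1=\lambda_3>0>\lambda_2$, and put $w=\lambda_1/(\lambda_1-\lambda_2)$. With $H$ as in (6), a step of (3) reads

$$(\tfrac13+H_{11})\lambda_1^++H_{12}\lambda_2^+=1,\qquad H_{12}\lambda_1^++H_{22}\lambda_2^+=\beta/2.$$

For $\beta=0$, this gives

$$\lambda_1^+=\frac{12}{4+3w},\qquad w^+=\frac23w.$$

The norm of $\pi(u_\lambda)$ on $I_2$ is $\lambda_1\sqrt{w/3}$.

For small $\beta>0$, the solution is determined by $\lambda_1w^2=3\beta$ and $\lambda_1(2+3w-w^2)=6$. As $\beta\to0$, it has $w\to0$ and $\lambda_1\to3$. Hence $\|g^*\|\to\sqrt6$, and the norm of $g^*$ on $I_2$ tends to $0$.

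Start (3) from $\lambda_1=3$ and any $w_0\in(0,1)$. The initial relative error tends to $\sqrt{w_0}$ as $\beta\to0$. By continuity, for every $k_0$ and all sufficiently small $\beta>0$,

$$\frac{\|\pi(u_{\lambda^k})-g^*\|}{\|g^*\|}\ge\frac{\sqrt{w_0}}3\Big(\frac23\Big)^{k/2},\qquad0\le k\le k_0.$$

In the worst case over the data, (3) thus needs at least a constant times $\log(1/\varepsilon)$ steps, already on five equally spaced nodes. This agrees with the slowdown observed in [7, Example 4.4]. By Theorem 4.4, the slowdown is not inherent in the interpolation problem.

## REFERENCES

[1] A. Alphonse, P. Dvurechensky, and C. Sirotenko, *Skip the Hessian, keep the rates: Globalized semismooth Newton with lazy Hessian updates*, arXiv:2602.08069, 2026.

[2] L.-E. Andersson and T. Elfving, *An algorithm for constrained interpolation*, SIAM J. Sci. Statist. Comput., 8 (1987), pp. 1012–1025.

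[3] S. Demko, *Inverses of band matrices and local convergence of spline projections*, SIAM J. Numer. Anal., 14 (1977), pp. 616–619.

[4] S. Dong, Y. T. Lee, and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path*, arXiv:2011.05365, 2021.

[5] A. L. Dontchev, H.-D. Qi, and L. Qi, *Convergence of Newton's method for convex best interpolation*, Numer. Math., 87 (2001), pp. 435–456.

[6] A. L. Dontchev, H.-D. Qi, and L. Qi, *Quadratic convergence of Newton's method for convex interpolation and smoothing*, Constr. Approx., 19 (2003), pp. 123–143.

[7] A. L. Dontchev, H.-D. Qi, L. Qi, and H. Yin, *A Newton method for shape-preserving spline interpolation*, SIAM J. Optim., 13 (2002), pp. 588–602.

[8] L. D. Irvine, S. P. Marin, and P. W. Smith, *Constrained interpolation and smoothing*, Constr. Approx., 2 (1986), pp. 129–151.

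[9] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[10] P. J. Lanzkron, D. J. Rose, and J. T. Wilkes, *An analysis of approximate nonlinear elimination*, SIAM J. Sci. Comput., 17 (1996), pp. 538–559.

[11] C. A. Micchelli, P. W. Smith, J. Swetits, and J. D. Ward, *Constrained $L_p$ approximation*, Constr. Approx., 1 (1985), pp. 93–102.

[12] J. Renegar, *On the worst-case arithmetic complexity of approximating zeros of polynomials*, J. Complexity, 3 (1987), pp. 90–113.

[13] R. A. Toupin, *Saint-Venant's principle*, Arch. Rational Mech. Anal., 18 (1965), pp. 83–96.

[14] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.
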